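# The Price of Selective Memory: Optimal Size and Loss for Self-Bounded Prediction Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction suffix tree (PST) forecasts the next symbol of a sequence from a variable number of preceding symbols. Dekel, Shalev-Shwartz and Singer gave a self-bounded online algorithm for PSTs whose guarantees on loss and on tree size are both quadratic in the norm $U$ of the competing tree. We first show that their loss bound holds unchanged with a quadratically smaller tree. We then give an efficient parameter-free algorithm whose mistake bound is *linear* in $U$ and has leading coefficient 1 on the competitor's loss. Finally, we determine the trade-off between size and loss. If the competitor's weight vector has norm $W$, the optimal regret with $N$ nodes and $m$ updates is $\Theta(\min\{m,\sqrt{(W^2+U)m}+Um/N\})$.

## 1 Introduction

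Prediction suffix trees are a standard model in compression and sequence prediction [13, 12, 6]. Classical methods for learning them fix a maximal depth or a template tree in advance. Dekel, Shalev-Shwartz and Singer [4] removed this requirement with a margin-based algorithm that chooses its own depth. They later extended the approach to shifting competitors, with a tree that grows at most at the rate of the mistakes [5]. Karampatziakis and Kozen [8] gave a Winnow variant for $\ell_1$-bounded competitors, and Kim and Walder [9] allowed approximate matches. All of these mistake bounds are at least quadratic in the respective norm of the competitor.

In this paper we find the optimal rates in the setting of [4]. Two neighboring lines of work suggest that the quadratic dependence can be avoided. Second-order and Bayesian kernel methods [1, 7] trade the squared norm against a spectral term, but they work with a kernel matrix of past examples instead of a small tree. In online regression, Liautaud, Gaillard and Wintenberger [10] obtain regret that scales with the square root of a Lipschitz constant, and they extend their method to Besov classes [11]. Their locally adaptive algorithms assume a bounded competitor and use trees of size polynomial in the horizon. In our setting the tree is added to a linear function of an input vector. The two parts may be large and cancel, so neither can be truncated or learned separately.

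On round $t$ the learner receives $\mathbf x_t\in\mathbb R^n$ with $\|\mathbf x_t\|\le1$ and outputs a real number, whose sign is its guess. It then sees $y_t\in\{-1,+1\}$. We write $\mathbf y_i^j$ for $y_i,\dots,y_j$. A hypothesis consists of a vector $\mathbf w$, a suffix-closed set of strings $\mathcal T$ (the tree), and a real function $g$ on strings that vanishes outside $\mathcal T$. Its output is

$$h(\mathbf x_t,\mathbf y_1^{t-1})=\mathbf w\cdot\mathbf x_t+\sum_{i=1}^{t-1}2^{-i/2}g(\mathbf y_{t-i}^{t-1}).\tag{1}$$

The root of the tree is the empty string $\epsilon$, and the children of $\mathbf s$ are $+\mathbf s$ and $-\mathbf s$. A learner that needs a suffix longer than the observed past takes $y_t=+1$ for $t\le0$. Competitors are always evaluated by Eq. (1).

An output $p$ suffers the hinge loss $\max\{0,1-y_tp\}$. Let $\ell_t$ be the loss of the learner and $\ell_t^\star$ that of a competitor $h^\star=(\mathbf w^\star,\mathcal T^\star,g^\star)$ chosen in hindsight. For streams of length $T$ we use the abbreviations

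$$U^2=\sum_{\mathbf s}g^\star(\mathbf s)^2<\infty,\qquad W=\|\mathbf w^\star\|,\qquad L=\sum_{t=1}^T(\ell^\star_t)^2,\qquad Q=\sum_{t:\ell_t>1/2}\ell_t^2 .$$

The number of mistakes is at most $Q$. The main theorem of [4] is

$$Q\le\Gamma^2,\qquad\text{where }\ \Gamma=(1+\sqrt5)\,U+2W+\sqrt{2L}.\tag{2}$$

The accompanying depth bound is $2\log_2\Gamma+O(1)$, which allows on the order of $\Gamma^2$ nodes.

We present two algorithms. The first attains Eq. (2), with the same constants, using $O(\Gamma)$ nodes. Its growth rule is also the basis of the second algorithm, which clips its outputs to $[-1,1]$ and attains

$$Q\le\Big(\sqrt L+O\big(\sqrt{1+W^2+U}\,\big)\Big)^2.\tag{3}$$

More generally, for each $\alpha\in(0,1]$ it can be run with $O(U+(1+W^2+L)^\alpha)$ nodes and loss $O(1+U^{1/\alpha}+W^2+L)$. We prove that the dependence on $U$ and $W$ in Eq. (3), the coefficient of $L$, and the trade-off between growth rate and loss are optimal. We also prove that unclipped hypotheses of the form (1), updated only when $\ell_t>1/2$, cannot achieve Eq. (3). The hidden constants are large and have not been optimized, and we treat fixed competitors only.

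## 2 Learning PSTs of Square-Root Size

The algorithm of [4] may add a whole path to the tree on every update. We instead make each leaf wait before it is split. Growing a context tree by visit counts is a known device, used for instance by Ziv and Merhav [15]. Here only the *update rounds*, on which the learner changes its state, are counted.

The *$(m,N)$ growth rule* takes powers of two $2\le N\le m$ and runs for at most $m$ update rounds. It starts from the complete tree of depth $\log_2N$. Let $\mathbf s_t$ be the leaf that is a suffix of the past on round $t$. A leaf of depth less than $2\log_2N$ receives both of its children once it has been $\mathbf s_t$ on $m/N$ update rounds. There are at most $N$ splits, so the tree has at most $4N$ nodes and depth at most $2\log_2N$.

To measure what is lost by stopping at $\mathbf s$, define $\delta(\mathbf s)\ge0$ by $\delta(\mathbf s)^2=2^{-|\mathbf s|}\sum_{\mathbf s'}g^\star(\mathbf s')^2$, where $\mathbf s'$ ranges over the strings that have $\mathbf s$ as a proper suffix. If the past ends with $\mathbf s$, the Cauchy–Schwarz inequality shows that any sum of terms $2^{-i/2}g^\star(\mathbf y_{t-i}^{t-1})$ with distinct $i>|\mathbf s|$ has absolute value at most $\delta(\mathbf s)$. Distinct strings of equal length have disjoint sets of descendants, and therefore

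$$\sum_{|\mathbf s|=i}\delta(\mathbf s)^2\le2^{-i}U^2,\qquad\sum_{|\mathbf s|=i}\delta(\mathbf s)\le U.\tag{4}$$

A node of depth less than $2\log_2N$ equals $\mathbf s_t$ on at most $m/N$ update rounds. A node of maximal depth has $\delta(\mathbf s)\le U/N$. Summing over the update rounds gives

$$\sum_t\delta(\mathbf s_t)^2\le\frac mN\sum_{i\ge\log_2N}2^{-i}U^2+\frac{mU^2}{N^2}=\frac{3mU^2}{N^2}.\tag{5}$$

Our first algorithm keeps the update of [4] and changes only its depth. It starts from the zero hypothesis and updates when $\ell_t>1/2$. With $\tau_t=\ell_t/(\|\mathbf x_t\|^2+3)$, it adds $y_t\tau_t\mathbf x_t$ to $\mathbf w$ and adds $y_t\tau_t2^{-i/2}$ to $g(\mathbf y_{t-i}^{t-1})$ for $1\le i\le d_t$, creating nodes as needed.

To define $d_t$, let $\Lambda_t$ be the sum of $\tau_i\ell_i$ over the update rounds $i\le t$. Each term exceeds $1/16$. Phase $j\ge1$ consists of the update rounds with $4^{j-1}<16\Lambda_t\le4^j$, so it has at most $4^j$ rounds. It uses a fresh copy of the $(4^{j+2},2^{j+5})$ growth rule, which supplies $\mathbf s_t$. If $d'_t$ is the length of the longest suffix of $\mathbf y_1^{t-1}$ in the learner's tree, we set $d_t=\min\{t-1,\max\{d'_t,|\mathbf s_t|\}\}$.

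**Theorem 1.** *For all streams and every competitor, this algorithm satisfies $Q\le\Gamma^2$. Its tree has at most $2^{10}\,\Gamma$ nodes and depth at most $14+2\log_2\Gamma$.*

*Proof.* We follow the potential argument of [4]. Let $\Delta_t$ be the decrease of $\|\mathbf w-\mathbf w^\star\|^2+\sum_{\mathbf s}(g(\mathbf s)-g^\star(\mathbf s))^2$ on an update round. Suffixes longer than $d_t$ contribute nothing to the learner's output and at most $\delta(\mathbf s_t)$ to the competitor's. Expanding the squares and then using $2\tau_t\ell^\star_t\le2\tau_t^2+(\ell^\star_t)^2/2$, we get

$$\Delta_t\ge-\tau_t^2(\|\mathbf x_t\|^2+1)+2\tau_t\big(\ell_t-\ell_t^\star-\delta(\mathbf s_t)\big)\ge\tau_t\ell_t-(\ell_t^\star)^2/2-2\tau_t\delta(\mathbf s_t).$$

Within phase $j$ we have $\sum\tau_t^2\le\sum\tau_t\ell_t/3\le4^j/48$, and Eq. (5) gives $\sum\delta(\mathbf s_t)^2\le3U^2/64$. Hence $\sum2\tau_t\delta(\mathbf s_t)\le2^{j-4}U$ in that phase. The last phase $J$ satisfies $2^{J-3}<\sqrt{\Lambda_T}$, so these terms total at most $U\sqrt{\Lambda_T}$. Since $\sum_t\Delta_t\le U^2+W^2$,

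$$\Lambda_T\le U^2+W^2+L/2+U\sqrt{\Lambda_T}.$$

It follows that $2\sqrt{\Lambda_T}\le U+\sqrt{5U^2+4W^2+2L}\le\Gamma$, and so $Q\le4\Lambda_T\le\Gamma^2$.

The learner's tree lies in the union of the trees of all phases. This union has at most $\sum_{j\le J}2^{j+7}\le2^{J+8}$ nodes and depth at most $2J+10$. Both size claims follow from $2^J\le4\Gamma$. $\square$

## 3 Anchored Learning of PSTs

We now reduce the loss. Cut the competitor at a level $k$ with $2^k\approx U$. After rescaling, the part below the cut has squared norm $2^{-k}U^2\approx U$, which a gradient method can afford. The part above the cut assigns an offset to each of $2^k$ contexts, and a gradient method would pay for the squares of these offsets. We avoid learning them by comparing each example with an earlier one from the same context, called its *anchor*, so that the offset cancels. Differencing is used for a similar purpose in estimating partially linear models [14]. The difficulty in the adversarial setting is that an anchor may be mislabeled, so we must limit how much it is reused.

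Fix an integer $B\ge1$, an $(m,N)$ growth rule, and $k\ge0$ with $2^k\le N$. In this section the update rounds are an arbitrary set of at most $m$ rounds, and each has a weight $\omega_t\in[1/2,2]$. Both may be announced after $y_t$ is seen. Let $\mathbf u_t=(\mathbf x_t,\phi_t)$, where $\phi_t$ is indexed by strings, equals $2^{-(i-k)/2}$ at $\mathbf y_{t-i}^{t-1}$ for $k<i\le|\mathbf s_t|$, and is zero elsewhere. We add a dummy round $0$ with $\mathbf u_0=0$ and $y_0=+1$.

The learner keeps a vector $\mathbf v$ and a set of *cells*. These are strings of length at most $k$, exactly one of which is a suffix of any given past. A cell holds an anchor round, a *pool* $P$ of rounds, and a *balance* $S$. The procedure appears in Fig. 1, where $[p]$ denotes $p$ clipped to $[-1,1]$. Between updates, $p_t$ is a linear function of $\mathbf x_t$ plus a function of the leaf $\mathbf s_t$, so the learner predicts with a clipped PST.

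> **initialize:** $\mathbf v=0$; a single cell $\epsilon$ with anchor $0$, $P=\emptyset$, $S=0$
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Find the cell $\mathbf c$ of the past, with anchor $j$, pool $P$ and balance $S$. Set $q=2^{|\mathbf c|-k}/24$.
> 2. If $|P|<32B$, the round is a *probe*: let $\pi_t$ be the point mass on $j$, and set $o_t=4y_j/q$. Otherwise it is a *fit*: let $\pi_t$ be uniform on $P$, and set $o_t=320S/B$.
> 3. Set $\mathbf z_t=\sum_i\pi_t(i)\mathbf u_i$ and $p_t=\mathbf v\cdot(\mathbf u_t-\mathbf z_t)+\sum_i\pi_t(i)y_i+o_t$.
> 4. Output $[p_t]$ and receive $y_t$. Unless $t$ is an update round with $y_tp_t<1$, skip steps 5 and 6.
> 5. Apply the relevant case.
>    - *Repeat* (a probe with $y_t=y_j$): set $a_t=q$ and make $t$ the anchor.
>    - *Flip* (a probe with $y_t\ne y_j$): set $a_t=4q$. If $|\mathbf c|<k$, replace $\mathbf c$ by its two children, each with anchor $t$, $P=\emptyset$, $S=0$. If $|\mathbf c|=k$, make $t$ the anchor and add $t$ to $P$.
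>    - *Fit*: set $a_t=\omega_t$ and add $\omega_ty_t$ to $S$. If now $|S|\ge2B$, empty $P$ and reset $S$ to $0$.
> 6. Add $a_ty_t(\mathbf u_t-\mathbf z_t)/(2B)$ to $\mathbf v$.

Figure 1: The anchored learner. The growth rule runs alongside it and counts every update round.

**Theorem 2.** *For all streams and every competitor, the losses of the anchored learner on the update rounds satisfy*

$$\sum_t\omega_t(\ell_t-\ell^\star_t)\le B\big(W^2+2^{-k}U^2\big)+700\Big(\frac mB+B2^k\Big)+\frac{13\,Um}N .$$

*Proof.* Call a round *active* if it reaches step 5. All other update rounds have $\ell_t=0$, so we may restrict every sum over $t$ to the active rounds. The words repeat, flip and fit below refer to active rounds only. Define

$$\mathbf v^\star=(\mathbf w^\star,2^{-k/2}g^\star),\qquad f_t=\sum_{i=1}^k2^{-i/2}g^\star(\mathbf y_{t-i}^{t-1}),\qquad\nu_t=y_t(\mathbf v^\star\cdot\mathbf u_t+f_t)-1,$$

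with $f_0=0$ and $\nu_0=-1$. The number $\mathbf v^\star\cdot\mathbf u_t+f_t$ differs from the output of $h^\star$ only through truncation at $\mathbf s_t$ and through the symbols at times $\le0$. Therefore $\nu_t\ge-\ell_t^\star-e_t$, where $e_t=\delta(\mathbf s_t)+2^{-(t-1)/2}U$. Eq. (5), the Cauchy–Schwarz inequality and $m\ge N$ give

$$\sum_te_t\le\sqrt3\,Um/N+3.42\,U\le5.2\,Um/N.\tag{6}$$

The vectors $\phi_t$ are nonnegative and have norm at most 1, so $\|\mathbf u_t-\mathbf z_t\|^2\le4+2=6$. Let $\mathbf v_t$ be the vector used on round $t$. Telescoping $\|\mathbf v_t-\mathbf v^\star\|^2$ and using $a_t\le2$, we obtain

$$\sum_ta_ty_t(\mathbf v^\star-\mathbf v_t)\cdot(\mathbf u_t-\mathbf z_t)\le B\|\mathbf v^\star\|^2+6m/B.\tag{7}$$

Substitute $\mathbf v^\star\cdot\mathbf u_i=y_i(1+\nu_i)-f_i$ and the definition of $p_t$. The left-hand side of Eq. (7) becomes $E_1+E_2-E_3$, where

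$$E_1=\sum_ta_t(1-y_tp_t+y_to_t),\qquad E_2=\sum_i\lambda_i\nu_i,\qquad E_3=\sum_ta_ty_t\Big(f_t-\sum_i\pi_t(i)f_i\Big).$$

Here $i$ ranges over the active rounds and round $0$, we put $a_0=0$, and

$$\lambda_i=a_i-\sum_ta_t\pi_t(i)\,y_ty_i$$

is the net weight of example $i$. We bound the three terms in turn.

*The term $E_1$.* On an active round, $1-y_tp_t\ge\ell_t\ge0$ and $\omega_t\ell_t\le4$. A repeat thus contributes at least $4\ge\omega_t\ell_t$, and a flip at least $-16\ge\omega_t\ell_t-20$. A fit contributes at least $\omega_t\ell_t+\omega_ty_to_t$. Over the fits that use one filling of a pool, with final balance $S$ before any reset,

$$\sum\omega_ty_to_t=\frac{160}B\Big(S^2-\sum\omega_t^2\Big).$$

If the pool is eventually emptied, then $160S^2/B\ge640B$, which pays 20 for each of its $32B$ flips. The unpaid flips are the fewer than $2^k$ that split a cell and the at most $32B2^k$ that remain in pools at the end. Since $\sum_t\omega_t^2\le4m$,

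$$E_1\ge\sum_t\omega_t\ell_t-640m/B-660B2^k.\tag{8}$$

*The term $E_2$.* We claim that $0\le\lambda_i\le\omega_i$ for every active $i$. An active probe always replaces the anchor it uses, so each cell uses a given anchor on at most one active probe. Let $q$ be the value from step 1 on round $i$.

- A fit is never reused, so $\lambda_i=\omega_i$.
- A repeat has $a_i=q$, and its use as an anchor adds $-q$ or $4q$. Thus $\lambda_i\in[0,5/24]$.
- A flip with $|\mathbf c|<k$ has $a_i=4q$ and $q\le1/48$. Each of the two children may add $-2q$ or $8q$. Thus $\lambda_i\in[0,5/12]$.
- A flip with $|\mathbf c|=k$ has $a_i=1/6$. Its use as an anchor may add $-1/24$ or $1/6$. Its pool adds $-y_iS/(32B)$, where the final balance satisfies $|S|\le2B+2\le4B$. Thus $\lambda_i\in[0,11/24]$.

This proves the claim. Since also $\lambda_0\le1/6$, Eq. (6) yields

$$E_2\ge-\sum_t\omega_t\ell_t^\star-10.4\,Um/N-1/6.\tag{9}$$

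*The term $E_3$.* Fix a cell $\mathbf c$ and let $\mathbf c'$ be its parent, taking $\mathbf c'=\epsilon$ for the root. The values of $f$ on the rounds of $\mathbf c$ and on its initial anchor all lie within $\delta(\mathbf c')$ of one number, namely the contribution of the suffixes of $\mathbf c'$.

If $|\mathbf c|<k$, the active rounds of $\mathbf c$ are a run of repeats followed by at most one flip. The repeats share one label, so their terms telescope to at most $2q\delta(\mathbf c')$. The flip contributes at most $8q\delta(\mathbf c')$. If $|\mathbf c|=k$, then $f$ is constant on the rounds of $\mathbf c$, so only the first active round contributes, and it contributes at most $8q\delta(\mathbf c')$. In both cases the total is at most $10q\delta(\mathbf c')$. By Eq. (4),

$$E_3\le\sum_{i=0}^k10\cdot\frac{2^{i-k}}{24}\cdot2U\le\frac53\,U.\tag{10}$$

The theorem follows from Eqs. (7)–(10), since $\|\mathbf v^\star\|^2=W^2+2^{-k}U^2$ and $m\ge N$. $\square$

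## 4 Self-Bounded Learning at the Optimal Rate

The anchored learner still needs $m$, $N$, $B$ and $k$. We remove them with two standard tools, doubling and exponential weights [2]. Fix a growth exponent $\alpha\in(0,1]$. The choice $\alpha=1$ gives the parameter-free algorithm of Eq. (3), and smaller values give smaller trees.

The *self-bounded anchored algorithm* updates exactly when its own loss exceeds $1/2$. Phase $i=1,2,\dots$ lasts for $m_i=4^i$ update rounds and uses a fresh $(m_i,N_i)$ growth rule with $N_i=2^{\lceil2\alpha i\rceil}$. On this common tree it runs fresh anchored learners $j=0,\dots,i$, where learner $j$ has $B=2^{i-j}$ and $2^k=\min\{4^j,N_i\}$. It outputs the average of their outputs, with weights proportional to $2^{-j}\exp(-2^{-i}X_j)$. Here $X_j$ is the $\omega$-weighted loss of learner $j$ on the previous update rounds of the phase.

**Theorem 3.** *There are constants $C$ and $C_\alpha$, with $C$ universal and $C_1=0$, such that the following holds for all streams and every competitor. Let $m$ be the number of rounds with $\ell_t>1/2$, and let $D=1+W^2+U$. For any weights $\omega_t\in[1/2,2]$,*

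$$\sum_{t:\ell_t>1/2}\omega_t(\ell_t-\ell_t^\star)\le C\sqrt{Dm}+C_\alpha Um^{1-\alpha}.\tag{11}$$

*In particular:*

*(a) For $\alpha=1$ and $\omega_t=\ell_t$, we have $Q\le(\sqrt L+2C\sqrt D)^2$.*

*(b) For $\alpha=1$ and $\omega_t=1$, the number of mistakes is at most $H+C\sqrt{2DH}+2C^2D$, where $H=\sum_t\ell^\star_t$.*

*(c) For any $\alpha$ and $\omega_t=\ell_t$, we have $Q\le(1+\gamma)L+O_{\alpha,\gamma}(1+W^2+U^{1/\alpha})$ for every $\gamma>0$.*

*Proof.* Let $R_i$ be the contribution of phase $i$ to the left-hand side of Eq. (11). We first show that, for any power of two $N_i\in[2,m_i]$,

$$R_i\le\min\big\{4m_i,\ 2808\sqrt{Dm_i}+13\,Um_i/N_i\big\}.\tag{12}$$

The first bound holds because $\omega_t\ell_t\le4$. It implies the second if $D>m_i$ or $U>N_i$. Otherwise let $j\le i$ be the smallest index with $4^j\ge D$. Learner $j$ has $2^k\ge U$, so $W^2+2^{-k}U^2\le4^j$. Thm. 2 then bounds its regret by $1401\cdot2^{i+j}+13Um_i/N_i$.

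The hinge loss is linear on $[-1,1]$, so the loss of the average is the average of the losses. For $m_i$ rounds of losses in $[0,4]$, exponential weights with rate $\eta$ exceeds the loss of an expert of prior weight $\rho$ by at most $\ln(1/\rho)/\eta+2\eta m_i$ [2, Ch. 2]. With $\eta=2^{-i}$ and $\rho\ge2^{-j-1}$ this is at most $3\cdot2^{i+j}$. Eq. (12) follows from $2^j\le2\sqrt D$.

If the last update falls in phase $I$, then $m_I\le4m$. For $\alpha<1$ we have $m_i/N_i\le m_i^{1-\alpha}$, and summing two geometric series gives Eq. (11). For $\alpha=1$ we have $\min\{4m_i,13U\}\le\sqrt{52Dm_i}$, so the second series is absorbed in the first.

When $\omega_t=\ell_t$, the left-hand side of Eq. (11) is at least $Q-\sqrt{QL}$, and $m\le4Q$. Dividing by $\sqrt Q$ gives (a). For (c), use $Q-\sqrt{QL}\ge(Q-L)/2$. By Young's inequality, the right-hand side of Eq. (11) is at most an arbitrarily small multiple of $Q$ plus $O(D+U^{1/\alpha})$.

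For (b), let $Z$ be the sum of $\ell_t$ over the update rounds. It is at least $m/2$ and at least the number of mistakes. Eq. (11) gives $Z\le H+C\sqrt{2DZ}$, and solving for $Z$ completes the proof. $\square$

The next theorem bounds the resources of the algorithm.

**Theorem 4.** *After $m$ updates, the tree has at most $32(1+m)^\alpha$ nodes and depth at most $6+2\alpha\log_2(1+m)$. For $\omega_t=\ell_t$, its size is therefore $O_\alpha(U+(1+W^2+L)^\alpha)$ for every competitor. A round takes $O((n+d)d)$ amortized arithmetic operations, where $d=\log(2+m)$.*

*Proof.* The current phase has $4^{i-1}\le1+m$, so $N_i\le8(1+m)^\alpha$. The size and depth bounds follow from the growth rule, $m\le4Q$ and Thm. 3(c).

There are $O(d)$ learners, and each $\mathbf u_t$ has $O(n+d)$ nonzero entries. Only the pool averages need care. We store a pool as a count, the sum of its input vectors, and the sum $\Phi_{\mathbf c}$ of its vectors $\phi_t$, which is supported on a subtree below $\mathbf c$. We represent the tree part of $\mathbf v$ as $\bar{\mathbf v}-\sum_{\mathbf c}S_{\mathbf c}\Phi_{\mathbf c}/(64B^2)$, and maintain the scalars $\bar{\mathbf v}\cdot\Phi_{\mathbf c}$ and $\|\Phi_{\mathbf c}\|^2$. The supports are disjoint, so reading or changing one coordinate takes constant time. A round thus costs $O(n+d)$ per learner. Emptying a pool costs $O(n+Bd)$, which we charge to its flips. Starting a phase is charged to the updates of the previous phase. $\square$

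Besides the tree, each learner stores two vectors in $\mathbb R^n$ per cell, a cost that the algorithm of Thm. 1 does not have.

The averaging can be dropped if a single clipped PST is preferred. Fix a large power of two $B$, and in phase $i$ run one learner with $2^k=\min\{N_i,\max\{1,m_i/B^2\}\}$ and $\omega_t=\ell_t$. Once $m_i$ exceeds a sufficiently large multiple of $1+W^2+U^{1/\alpha}$, depending on $B$ and $\alpha$, Thm. 2 gives $R_i\le1401m_i/B$. Earlier phases have $R_i\le4m_i$. Summing over phases and using $Q\le L+2\sum_iR_i$ gives the bound of Thm. 3(c) with $\gamma=O(1/B)$.

## 5 Lower Bounds for Learning PSTs

Call a deterministic learner *selective* if it has the following form. It holds a finite tree and an arbitrary function $F$, and outputs $F(\mathbf x_t,\mathbf s)$, where $\mathbf s$ is the longest suffix of the past in the tree. It changes the tree and $F$ only after rounds with $\ell_t>1/2$, which are its update rounds. Its running time and auxiliary memory are unrestricted. The self-bounded algorithm of [4] is selective, and so are those of Secs. 2 and 4.

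**Theorem 5.** *Let $U,W\ge2$ and $n\ge W^2$. In each case below there are streams and a competitor, with tree norm at most $U$ and weight norm at most $W$, that have the stated property.*

*(a) Given a deterministic learner and an integer $L\ge0$, the competitor has $\sum_t\ell^\star_t=\sum_t(\ell^\star_t)^2=L$ and the learner makes at least $L+(U+W^2)/8$ mistakes.*

*(b) Given $m$ and a selective learner with at most $N$ nodes, there are exactly $m$ update rounds, the competitor has no loss on other rounds, and*

$$\sum_{t:\ell_t>1/2}(\ell_t-\ell_t^\star)=\Omega\Big(\min\Big\{m,\ \sqrt{(W^2+U)m}+\frac{Um}N\Big\}\Big).$$

*(c) Given a selective learner that always has at most $A(1+m)^\alpha$ nodes after $m$ updates, the competitor has no loss and $4Q\ge(U/(4A))^{1/\alpha}-1$.*

*(d) Given $U\ge W\ge4$ and a selective learner whose outputs have the unclipped form $\mathbf w\cdot\mathbf x+F(\mathbf s)$, the competitor has no loss and $Q\ge UW/128$.*

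*Proof.* For $\theta:\{-,+\}^k\to[-1,1]$, let $g^\star(\mathbf s)=2^{k/2}\theta(\mathbf s)$ on strings of length $k$, let $g^\star$ vanish elsewhere, and let $\mathbf w^\star=2\mathbf e_1$. The tree norm is at most $2^k\max|\theta|$. The adversary can *spell* any string at no loss to the competitor, by presenting the input $\sigma\mathbf e_1$ with label $\sigma$ for each of its symbols $\sigma$. To *query* $\mathbf s$, it spells $\mathbf s$ and then presents the input $0$, on which the competitor outputs $\theta(\mathbf s)$.

Taking $k=\lfloor\log_2U\rfloor$ provides $2^k$ queries whose values in $[-1,1]$ can be chosen freely. Alternatively, $g^\star=0$ and the inputs $\mathbf e_1,\dots,\mathbf e_{\lfloor W^2\rfloor}$ provide $\lfloor W^2\rfloor$ such queries. The larger of the two families has $K\ge\max\{4,(U+W^2)/4\}$ members.

For (a), ask $K-1$ queries once each, contradict the learner, and set their values to the labels. Then ask the last query $L$ times, again contradicting the learner, and set its value to $0$.

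The remaining parts proceed in *trials*. A trial attempts one query and is abandoned if an update occurs during the spelling. Such an update has regret $\ell_t-\ell^\star_t>1/2$. Every completed query will also cause an update, so each trial contains exactly one.

For the square-root term of (b), run $m$ trials that cycle through $K'=\min\{K,m\}$ queries, and draw independent uniform signs $\xi_1,\dots,\xi_m$. Let $p$ be the output on the query of trial $i$. The label is $\xi_i$ if $|p|<1/2$ and $-\mathrm{sign}(p)$ otherwise. Give each query the value $\frac14\mathrm{sign}(\sum\xi_i)$, where the sum is over its trials, and write $\theta_i$ for the value of the query in trial $i$.

If the trial is abandoned or $|p|\ge1/2$, its regret is at least $1/4\ge\xi_i\theta_i$. Otherwise its regret is $\xi_i\theta_i-\xi_ip$. Both $p$ and the case that occurs are independent of $\xi_i$. A sum of $r$ random signs has expected absolute value at least $\sqrt{r/2}$, by Khintchine's inequality. The expected total regret is therefore at least

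$$\mathbb E\sum_i\xi_i\theta_i\ge\frac{K'}4\sqrt{\lfloor m/K'\rfloor/2}\ge\frac18\sqrt{K'm},$$

and some choice of signs attains this value.

For the last term of (b), choose $k$ with $2N<2^k\le4N$. Put $\beta=\min\{1,2^{-k}U\}$ and $\theta(\sigma\mathbf r)=\beta\sigma$ for every symbol $\sigma$ and every string $\mathbf r$ of length $k-1$. The learner has fewer than $2^{k-1}$ nodes, so at the start of each trial some $\mathbf r$ has neither child in the tree. The learner would then give the same output $p$ on the queries $+\mathbf r$ and $-\mathbf r$. Choose $\sigma$ with $\sigma p\le0$, query $\sigma\mathbf r$, and give the label $\sigma$. On this query $\ell_t\ge1$ and $\ell^\star_t=1-\beta$. Every trial thus has regret at least $\beta/2\ge\min\{1,U/(4N)\}/2$. The better of the two adversaries proves (b).

For (c), use the last adversary with $k=\lfloor\log_2U\rfloor$. Now $\beta=1$ and the competitor has no loss. Since $2^{k-1}>U/4$, another update can be forced whenever $A(1+m)^\alpha\le U/4$. Each update adds more than $1/4$ to $Q$.

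For (d), put $b=W/4$, $\mathbf w^\star=3b\,\mathbf e_1+b\,\mathbf e_2$ and $k=\lfloor\log_2(2U/W)\rfloor$, and let $\theta$ take values in $\{0,\pm2b\}$. The norm bounds hold, and spelling still costs the competitor nothing. Reserve one string $\mathbf s_0$ with $\theta(\mathbf s_0)=0$. Let $w_2$ be the learner's second weight at the start of a trial.

- If $w_2<b/2$, spell $\mathbf s_0$. The learner's margins on the two examples $(\sigma\mathbf e_2/b,\sigma)$ sum to less than 1, so one of them forces an update. The competitor has margin 1 on both.
- If $w_2\ge b/2$, spell a string $\mathbf s$ whose value is not yet fixed. One of the inputs $\pm\mathbf e_2$ has an output with $|p|\ge b/2$. Present it with the label $y=-\mathrm{sign}(p)$, and fix $\theta(\mathbf s)=2by$. The competitor has margin at least $b\ge1$.

Either $Q$ grows without bound, or all $2^k-1$ strings are eventually used. In the latter case $Q\ge(2^k-1)b^2/4\ge UW/128$. $\square$

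Part (b) matches Eq. (12), applied to one phase with $\omega_t=1$ after rounding $m$ and $N$. For $N\ge8$, the optimal regret of a selective learner with $N$ nodes is therefore $\Theta(\min\{m,\sqrt{(W^2+U)m}+Um/N\})$. Part (c) shows that the exponent $1/\alpha$ in Thm. 3(c) is the best possible at the growth rate of Thm. 4. Part (a) shows that Eq. (3) is optimal in its order and in the coefficient of $L$. We make no such claim for its cross term $\sqrt{DL}$.

The linear dependence on $U$ is necessary even when all inputs are zero. By de Bruijn's theorem [3], there are $2^{2^{k-1}}$ binary strings of length $2^k$ that, read cyclically, contain every word of length $k$ exactly once. Each is predicted without loss after round $k$ by a tree of norm $U=2^k$. For a deterministic learner, the set of rounds with mistakes determines the string. There are at most $2^{0.47\cdot2^k}$ sets of at most $2^k/10$ rounds, so one of these strings causes more than $U/10$ mistakes.
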